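# THE SIZE OF THE PRIORS NEEDED FOR COMPLETENESS IN BAYESIAN BIO-ASSAY

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In a quantal bio-assay $n_i\ge1$ subjects receive the dose $t_i$, where $t_1<\cdots<t_k$. The numbers $Y_i$ of responses are independent and binomial $(n_i,F(t_i))$, and the unknown distribution function $F$ is to be estimated. An estimate $G$ costs $\int(F-G)^2\,dW$, where $W$ is a fixed distribution function. We write $N=\sum n_i$.

Kraft and van Eeden [13] proved that the closure of the set of Bayes' rules is a complete class. Neither their theorem nor the later minimal complete class theorem of Brown [3] says how complicated a prior must be for its Bayes' rule to come near a given risk function. We answer this question. Let $S(\epsilon)$ be the least $s$ such that every rule is matched, to within $\epsilon$ in risk at every $F$, by the Bayes' rule of a prior which has at most $s$ atoms and gives every outcome positive probability.

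Section 4 shows that, for every design, every $W$ and $0<\epsilon\le1$,

$$S(\epsilon)\le \frac{4T}{\epsilon}\log\frac{30T}{\epsilon},\qquad T=\exp(4.4\,N^{1/3}),\tag{1}$$

although there may be $2^N$ outcomes. The prior is built one atom at a time, and the theorem of [13] follows on letting $\epsilon\to0$.

Section 5 identifies the exponent. Up to an explicit error term, $\log S(\epsilon)$ is at most the Shannon capacity $K$ of the experiment. It is also at least $K$, up to the same error, if $W$ has mass in each of the $k+1$ open intervals cut out by the doses and $\epsilon$ is below an explicit threshold.

Section 6 treats equally spaced doses with equal $n_i$ and uniform $W$. There, for $\epsilon=1/(64(k+1)^2)$, we have $\log S(\epsilon)\sim K$ as $N\to\infty$, however $k$ varies. When $k\ge N^{1/3}$, the order $N^{1/3}$ in (1) cannot be lowered, even for $\epsilon=N^{-2/3}$.

**2. Finitely supported a priori distributions.** The law of $Y$ depends only on $p=(F(t_1),\dots,F(t_k))$, which ranges over the non-decreasing vectors in $[0,1]^k$. We denote this law by $P_F$ or $P_p$. The number of outcomes is $M=\prod(n_i+1)\le\min\{2^N,(N+1)^k\}$.

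For a prior $\pi$ with masses $\pi_j$ at distribution functions $F_1,\dots,F_s$, put

$$m(y)=\sum_j\pi_jP_{F_j}(y),\qquad \delta^\pi_y=\frac1{m(y)}\sum_j\pi_jP_{F_j}(y)F_j .$$

Call $\pi$ *regular* if $m(y)>0$ for all $y$. Let $\mathfrak B_s$ be the set of rules $\delta^\pi$ with $\pi$ regular and having at most $s$ atoms. Regularity is required because a Bayes' rule is arbitrary where $m(y)=0$.

Two measures of the size of the experiment will be used:

$$H=\log\sum_y q_0(y),\quad\text{where } q_0(y)=\max_pP_p(y),\qquad K=\max E\log\frac{P_p(Y)}{m(Y)} .$$

The maximum defining $K$ is over all distributions of $p$, and $m$ is the marginal law of $Y$. Thus $e^H$ is Shtarkov's sum [18] and $K$ is the capacity. Replacing $m$ by $e^{-H}q_0$ cannot decrease the expectation, so $0\le K\le H\le\log M$.

A function $q\ge0$ on the outcomes is a *$\gamma$-envelope* if

$$\sum_y(P_p(y)-q(y))^+\le\gamma\quad\text{for all }p .$$

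Its *mass* $\sum_y q(y)$ is at least $1-\gamma$. The function $q_0$ is a $\gamma$-envelope for every $\gamma\ge0$.

**3. The loss function.** Let $\|\cdot\|$ be the norm of $L^2(W)$. As in [13], a rule $\delta$ assigns to each $y$ a non-decreasing function $\delta_y$ with values in $[0,1]$. Its risk is

$$R(F,\delta)=\sum_yP_F(y)\|F-\delta_y\|^2\le1 .$$

Expanding the square gives, for any $g_y\in L^2(W)$,

$$\sum_j\pi_j\,[R(F_j,\delta^\pi+g)-R(F_j,\delta^\pi)]=\sum_ym(y)\|g_y\|^2.\tag{2}$$

This also holds for a prior which is not regular, however $\delta^\pi$ is defined where $m=0$.

We say that $\delta'$ *$\epsilon$-dominates* $\delta$ if $R(F,\delta')\le R(F,\delta)+\epsilon$ for all $F$. Thus $S(\epsilon)$ is the least $s$ for which every rule is $\epsilon$-dominated by a member of $\mathfrak B_s$.

**4. Completeness of the Bayes' rules with few atoms.**

**Theorem 1.** *Let the design and $W$ be arbitrary, let $0<\epsilon\le1$, and let $T$ be the mass of an $(\epsilon/2)$-envelope. Every rule is $\epsilon$-dominated by the Bayes' rule of a regular prior with equal weights on $F_1,\dots,F_s$ (repetitions allowed), where*

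$$s\le\frac{4T}{\epsilon}\log\frac{30T}{\epsilon}.$$

**Proof.** Let $\delta$ be the rule and $q$ the envelope. Choose $F_1$ with $0<F_1(t_i)<1$ for all $i$. Given $F_1,\dots,F_j$, let $\delta^j$ be the Bayes' rule for equal weights on them. If $\delta^j$ $\epsilon$-dominates $\delta$, stop. Otherwise choose $F_{j+1}$ with

$$R(F_{j+1},\delta^j)>R(F_{j+1},\delta)+\epsilon .$$

It suffices to prove the stated bound for every $s$ which this procedure reaches.

Write $P_j=P_{F_j}$, $m_j=P_1+\cdots+P_j$ and $V_j=\sum_{i\le j}R(F_i,\delta^j)$. By (2), $V_j$ is the minimum of $\sum_{i\le j}R(F_i,\cdot)$, and for $j\ge2$

$$\begin{aligned}
V_j-V_{j-1}&=\sum_y\min_G\big\{m_{j-1}(y)\|G-\delta_y^{j-1}\|^2+P_j(y)\|G-F_j\|^2\big\}\\
&=\sum_y\Big(P_j(y)-\frac{P_j(y)^2}{m_j(y)}\Big)\|F_j-\delta_y^{j-1}\|^2\\
&\ge R(F_j,\delta)+\epsilon-\sum_y\frac{P_j(y)^2}{m_j(y)} .
\end{aligned}$$

Now $V_1=0$, $V_s\le1+\sum_{j=2}^sR(F_j,\delta)$ and $\sum_yP_1(y)^2/m_1(y)=1$. Summing over $j$ therefore gives

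$$(s-1)\epsilon\le\sum_y\sum_{j=1}^s\frac{P_j(y)^2}{m_j(y)} .\tag{3}$$

Fix $y$ and omit it from the notation. Put $x_j=\min(P_j,q)$ and $X_j=x_1+\cdots+x_j\le m_j$, with $X_0=0$. The function $x^2/(m+x)$ decreases in $m$, and its derivative in $x$ is at most one. Hence, with $0/0=0$,

$$P_j^2/m_j\le x_j^2/X_j+(P_j-q)^+ .$$

If $q>0$, then

$$\sum_{j\le s}\frac{x_j^2}{X_j}\le\sum_{j\le s}\frac{q\,x_j}{\max(q,X_j)}\le q\int_0^{sq}\frac{du}{\max(q,u)}=q(1+\log s).$$

If $q=0$ the left side vanishes. So (3) yields $(s-1)\epsilon\le T(1+\log s)+s\epsilon/2$.

Put $B=T/\epsilon\ge\frac12$. Then $s\le2B(3+\log s)$. Since $\log s\le s/(4B)+\log(4B)-1$, we get $s\le4B\log(4e^2B)\le4B\log(30B)$. ∎

The completeness theorem of [13] follows, in the minimal form which is in substance due to Brown [3].

**Corollary.** *Identify rules which agree $W$-almost everywhere for each $y$. The pointwise limits of sequences of Bayes' rules for regular, equally weighted finite priors form the minimal complete class.*

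**Proof.** Apply Theorem 1 to a given rule with $\epsilon=1/j$, $j=1,2,\dots$. Helly's selection theorem and bounded convergence give a limit whose risk is nowhere greater than that of the given rule.

It remains to show that no rule $\delta'$ different from such a limit $\delta=\lim\delta^j$ is as good as $\delta$. Suppose one is, and put $g=(\delta'-\delta)/2$. The parallelogram law gives $R(F,\delta+g)\le R(F,\delta)-\sum_yP_F(y)\|g_y\|^2$. Hence

$$R(F,\delta^j+g)-R(F,\delta^j)\le-\sum_yP_F(y)\|g_y\|\big(\|g_y\|-2\|\delta^j_y-\delta_y\|\big).$$

For large $j$ the right side is non-positive for all $F$, which contradicts (2). ∎

Theorem 1 with $q=q_0$ gives (1), because of the following lemma.

**Lemma 1.** *For every design $H\le4.4N^{1/3}$. If the $n_i$ are equal and $k^3\le N$, then $H\le\frac k2\log(N/k^3)+3k$.*

**Proof.** Let $C_k$ be the value of $e^H$ for $k$ doses with $n$ subjects each, and let $C_0=1$. Each $y$ splits uniquely into consecutive blocks such that the proportions of responses increase strictly from block to block, and no initial segment of a block has a smaller proportion than the whole block. The likelihood is maximized by taking $p$, on each block, equal to the proportion of that block [1].

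For rational $a\in[0,1]$ let $Z_j$ be a random walk whose steps are binomial $(n,a)$ variables minus $na$. Put $u_j(a)=P(Z_1\ge0,\dots,Z_{j-1}\ge0,Z_j=0)$. The block decomposition gives

$$\sum_{k\ge0}C_kz^k=\prod_a\Big(1+\sum_{j\ge1}u_j(a)z^j\Big).$$

The factor indexed by $a$ is $1/(1-f(z))$, where $f$ is the generating function of $P(Z_1>0,\dots,Z_{j-1}>0,Z_j=0)$. Its logarithm is $\sum_{r\ge1}f(z)^r/r$.

Consider a path with $Z_j=0$ which attains its minimum at $r$ of the times $1,\dots,j$. Exactly $r$ of its $j$ cyclic shifts are non-negative, and each of these returns to zero $r$ times. Shifts preserve the law of the steps, so the coefficient of $z^j$ in $\sum_r f^r/r$ is $P(Z_j=0)/j$. Also, with $l=jn$,

$$\sum_aP(Z_j=0)=\sum_{i=0}^l\binom li\Big(\frac il\Big)^i\Big(1-\frac il\Big)^{l-i}\le2\sqrt l .$$

The last inequality holds because the maximized likelihood of $l$ Bernoulli trials is at most $2\sqrt l$ times their probability under the Beta$(\frac12,\frac12)$ mixture ([21], Lemma 1). Therefore

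$$\log C_k\le k\log(1/z)+2\sqrt n\sum_{j\ge1}z^j/\sqrt j,\qquad0<z<1 .$$

For $z=e^{-t}$ the series is at most $\sqrt{\pi/t}$. The choice $t=(\pi n/k^2)^{1/3}$ gives $\log C_k\le3(\pi nk)^{1/3}\le4.4N^{1/3}$.

If $k^3\le N$, take $z=k/(2\sqrt n)\le\frac12$ and bound the series by $2z$. This gives the second assertion.

For a general design, recording the individual responses does not change $H$, and giving each subject a separate dose only enlarges the family of laws. So the bound for $n=1$, $k=N$ applies. ∎

**5. The number of atoms that is needed.** Let $w_0,\dots,w_k$ be the $W$-masses of $(-\infty,t_1),(t_1,t_2),\dots,(t_k,\infty)$. When all are positive, put $\omega=(\sum_i1/w_i)^{-1}$.

**Theorem 2.** *There is an absolute constant $c$ with the following property. For $0<\epsilon\le1$ put*

$$D=\min\Big\{H-K,\ \Big(H\log\frac{4N}\epsilon\Big)^{2/3}\Big\}+\log\frac{k+1}\epsilon+\log\log 3N .$$

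*(a) For every design and every $W$, $\log S(\epsilon)\le K+cD$.*

*(b) If all $w_i>0$ and $\epsilon\le\omega/64$, then $\log S(\epsilon)\ge K-cD$.*

The proof has three steps. We find an envelope of mass about $e^K$, deduce that about $e^K$ vectors $p$ can be told apart, and show that this forces about $e^K$ atoms. We use Hoeffding's inequality [10] and the following consequence of $\log u\le u/e$: for probability laws $P$ and $Q$,

$$E_P\big(\log(Q/P)\big)^+\le1/e.\tag{4}$$

**Lemma 2.** *Let $0<\gamma\le\frac12$ and $\Lambda=\log(2N/\gamma)$. There is a $\gamma$-envelope of mass at most $\exp\{K+25(H\Lambda)^{2/3}\}$.*

**Proof.** If $H\le\Lambda^2$, then $H\le(H\Lambda)^{2/3}$ and $q_0$ will do. Otherwise put $h=(H\Lambda)^{1/3}$, so that $1<\Lambda<h<H$.

Let $L=\lceil2N/\gamma\rceil$. Rounding each $p_i$ down to a multiple of $1/L$ preserves the order and moves $P_p$ by at most $\gamma/2$ in total variation. It is therefore enough to find $q$ with $P_p(P_p(Y)>q(Y))\le\gamma/2$ for all $p$ on this grid.

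A *box* $\beta=(i,j,a,b)$, with $i\le j$ and grid points $a\le b$, is the family of laws of $(Y_i,\dots,Y_j)$ for grid values $a\le p_i\le\cdots\le p_j\le b$. Define $K_\beta$ and $H_\beta$ for this family as in Section 2.

A *chain* is a sequence of boxes whose index intervals are disjoint and increasing, and in which the $b$ of each box is at most the $a$ of the next. Coordinates not covered by a chain can be fixed so that all choices within its boxes give non-decreasing vectors. The product of the boxes is then a subfamily of the experiment. Capacities are superadditive over a product, as product priors show, and Shtarkov sums multiply. So along any chain

$$\sum K_\beta\le K,\qquad\sum H_\beta\le H.\tag{5}$$

Given a grid vector $p$, cover the indices by a chain as follows. Starting at the first uncovered index $i$, take the box $(i,j,p_i,p_j)$ with the largest $j$ for which $H_\beta\le h$. The choice $j=i$ has $H_\beta=0$, so such a box exists.

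Suppose $B$ boxes result. Each box but the last has $H_\beta>h$ when enlarged to $(i,j+1,p_i,p_{j+1})$. The enlargements of the first, third, fifth, ... of these boxes form a chain. By (5), $\lfloor B/2\rfloor h\le H$. Hence $B\le B_0$, where $B_0=3H/h=3h^2/\Lambda$.

For each box there is a law $Q^*$ with $E_P\log(P/Q^*)\le K_\beta$ for all $P$ in the box ([6], Theorem 4.5.1). Let $Q_\beta$ be the average of $Q^*$ and $e^{-H_\beta}\max_{P\in\beta}P$.

For a box of the chain of $p$, let $f_\beta=\log(P/Q_\beta)$, where $P$ is the law of its coordinates under $p$. Under $P_p$ the variables $f_\beta^+$ are independent and lie in $[0,2h]$. By (4), $Ef_\beta^+\le K_\beta+2$. So (5) and Hoeffding's inequality give

$$P_p\Big(\sum f_\beta>K+2B_0+\sqrt6\,h^2\Big)\le\exp(-3h^2/B_0)=e^{-\Lambda}\le\gamma/2 .$$

We may therefore take

$$q=\exp(K+2B_0+\sqrt6\,h^2)\sum\prod_\beta Q_\beta ,$$

where the sum is over all chains of at most $B_0$ boxes which cover the indices. Since $k(L+1)^2\le e^{5\Lambda}$, there are at most $2e^{5\Lambda B_0}=2e^{15h^2}$ such chains. The mass of $q$ is thus at most $\exp(K+25h^2)$. ∎

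**Lemma 3.** *Suppose $A\ge K$ and there is a $1/(2H+2)$-envelope of mass at most $e^A$. Then there are vectors $p^1,\dots,p^s$, with*

$$\log s\ge K-63(A-K)-197,$$

*and a function $\hat u$ such that $P(\hat u(Y)\ne U)\le1/32$ when $U$ is uniform on $\{1,\dots,s\}$ and $Y$, given $U$, has law $P_{p^U}$.*

**Proof.** Enlarge the envelope $q$ until its mass is $e^A$, and put $Q=(e^{-A}q+e^{-H}q_0)/2$. We always have $\log(P_p/Q)\le H+\log2$. We have $\log(P_p/Q)\le A+\log4$ except on $\{P_p>2q\}$, and this event has $P_p$-probability at most $1/(H+1)$.

Give $p$ a distribution attaining $K$, and write

$$\iota=\log\frac{P_p(Y)}{m(Y)}=\log\frac{P_p(Y)}{Q(Y)}+\log\frac{Q(Y)}{m(Y)} .$$

By (4), $E(\iota-A)^+\le\log4+1+1/e\le3$. Since $E\iota=K$, it follows that $E(A-\iota)^+\le A-K+3$. With $\lambda=A-64(A-K+3)$, Markov's inequality gives $P(\iota\le\lambda)\le1/64$.

We finish with Shannon's random coding argument [17]. Draw $s=\lceil e^\lambda/64\rceil$ vectors independently from the distribution of $p$. Let $\hat u(y)$ be the first $u$ with $P_{p^u}(y)>e^\lambda m(y)$, or $1$ if there is none. The true index fails this test with probability at most $1/64$. Each other index passes it with probability at most $e^{-\lambda}$. The expected error is at most $1/32$, so some choice of vectors has error at most $1/32$. ∎

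**Lemma 4.** *Suppose that all $w_i>0$ and $\epsilon\le\omega/64$, and that $s$ vectors can be identified with error at most $1/32$ as in Lemma 3. Then*

$$S(\epsilon)\ge\frac{s}{8(k+2)\log(8e(N+1)M)} .$$

**Proof.** Within the $i$th open interval, $0\le i\le k$, choose a compact interval $I_i$ of mass $W(I_i)\ge w_i/2$. Put

$$\ell(G)=\sum_{i=0}^k\frac1{W(I_i)}\int_{I_i}G\,dW .$$

By Schwarz's inequality, $\ell(G)^2\le(2/\omega)\|G\|^2$.

Set $p^u_0=0$ and $p^u_{k+1}=1$. Choose distribution functions $F_{u,0}$ and $F_{u,1}$ which both take the values $p^u$ at the doses, and which on each $I_i$ equal $p^u_i$ and $p^u_{i+1}$ respectively. They give $Y$ the same law, and

$$\ell(F_{u,b})=\sum_{i=1}^kp^u_i+b,\qquad b=0,1 .$$

For $\sigma\in\{0,1\}^s$ let $\delta^\sigma$ be a Bayes' rule for equal weights on the $F_{u,\sigma_u}$. The joint law of $(U,Y)$ does not depend on $\sigma$, and almost surely

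$$\ell(\delta^\sigma_Y)=\alpha(Y)+E(\sigma_U\mid Y),\qquad\alpha(y)=E\Big(\sum_{i=1}^kp^U_i\Bigm| Y=y\Big).$$

Set $\alpha=0$ at outcomes of probability zero.

Let $r=S(\epsilon)$, and let $\delta\in\mathfrak B_r$ $\epsilon$-dominate $\delta^\sigma$. By (2), $E\|\delta_Y-\delta^\sigma_Y\|^2\le\epsilon$. Also

$$E\operatorname{Var}(\sigma_U\mid Y)\le E(\sigma_U-\sigma_{\hat u(Y)})^2\le1/32 .$$

Hence

$$E\big(\ell(\delta_Y)-\alpha(Y)-\sigma_U\big)^2=E\,\ell(\delta_Y-\delta^\sigma_Y)^2+E\operatorname{Var}(\sigma_U\mid Y)\le1/16 .$$

If $\tau(y)$ is the indicator of $\ell(\delta_y)>\alpha(y)+\frac12$, it follows that $P(\tau(Y)\ne\sigma_U)\le\frac14$.

For a fixed function $\tau$,

$$P(\tau(Y)\ne\sigma_U)=\frac1s\sum_u|\sigma_u-P_{p^u}(\tau=1)| .$$

When $\sigma$ is uniform on $\{0,1\}^s$, the terms are independent, lie in $[0,1]$ and have mean $\frac12$. By Hoeffding's inequality one $\tau$ serves at most a fraction $e^{-s/8}$ of the vectors $\sigma$. So $\mathfrak B_r$ yields at least $e^{s/8}$ different functions $\tau$.

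If $\delta$ comes from masses $\pi_j$ at $F_1,\dots,F_r$, then $\tau(y)=1$ exactly when

$$\sum_{j=1}^r\big[\pi_j\ell(F_j)-(\alpha(y)+\tfrac12)\pi_j\big]P_{F_j}(y)>0 .$$

The left sides are $M$ fixed polynomials, of degree at most $N+1$, in the $r(k+2)$ variables $\pi_j$, $\pi_j\ell(F_j)$ and $F_j(t_i)$.

By Warren's theorem ([20], in the form given in [7]), $M\ge v$ polynomials of degree at most $d$ in $v$ real variables have at most $(8edM/v)^v$ sign patterns. If $M<v$ they have at most $3^v$. In either case $e^{s/8}\le(8e(N+1)M)^{r(k+2)}$. ∎

**Proof of Theorem 2.** For (a), apply Theorem 1 either to $q_0$ or to the envelope of Lemma 2 with $\gamma=\epsilon/2$, whichever has the smaller mass $T$. The logarithmic factor in Theorem 1 is controlled by $\log T\le H\le k\log(N+1)$.

For (b), take $\gamma=1/(2H+2)$ in Lemma 2. Since $H+1\le2N$, we have $\Lambda\le2\log(4N/\epsilon)$. Apply Lemma 3 with $A=\min\{H,K+25(H\Lambda)^{2/3}\}$, and then Lemma 4 with $M\le(N+1)^k$. ∎

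**6. Special case.** Throughout this section $t_i=i/(k+1)$ and the $n_i$ are equal. For $1\le d\le k$ we can divide the doses into $d$ consecutive groups, each with at least $N/(2d)$ subjects. If $p$ has the constant value $\theta_b$ on group $b$, the proportion $\hat\theta_b$ of responses in that group satisfies

$$E(\hat\theta_b-\theta_b)^2\le d/(2N).\tag{6}$$

**Theorem 3.** *Let $W$ be uniform on $(0,1)$. Let $N\to\infty$ with $k$ varying arbitrarily, and suppose that $\epsilon\le1/(64(k+1)^2)$ and $\log(1/\epsilon)=O(\log(k+1))$. Then*

$$\log S(\epsilon)\sim K .$$

*Here $K\sim\frac k2\log(N/k^3)$ if $k^3/N\to0$, and $K$ is of exact order $N^{1/3}$ if $k^3/N$ is bounded away from zero. If $k$ and $\epsilon$ are fixed, $S(\epsilon)$ lies between positive constant multiples of $N^{k/2}/\log N$ and $N^{k/2}\log N$.*

**Proof.** Let the $\theta_b$ be independent and uniform on $((b-1)/d,b/d)$. Their joint differential entropy is $-d\log d$. The normal law maximizes entropy for a given second moment, so by (6) their entropy given $Y$ is at most $\frac d2\log(\pi ed/N)$. Hence

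$$K\ge\frac d2\log\frac N{\pi ed^3},\qquad1\le d\le k.\tag{7}$$

Here $\omega=(k+1)^{-2}$, so both parts of Theorem 2 apply. It suffices to prove $D=o(K)$, and by passing to subsequences we need only consider the two cases in the statement.

If $k^3/N\to0$, Lemma 1 and (7) with $d=k$ show that $K$ and $H$ are both $\frac k2\log(N/k^3)+O(k)$. Thus $D=O(k+\log\log3N)$. This is $o(K)$, because $k=o(K)$ and eventually $k\log(N/k^3)\ge\min(\frac12\log N,N^{1/6})$.

If $k^3/N$ is bounded away from zero, (7) with $d=\min(k,\lfloor N^{1/3}/6\rfloor)$ gives $K\ge3d/2$. By Lemma 1, $K$ is of exact order $N^{1/3}$, while $D=O(N^{2/9}\log^{2/3}N)$.

For fixed $k$, both $e^K$ and $e^H$ are of exact order $N^{k/2}$. The last assertion follows from Theorem 1 with $q=q_0$ and from Lemmas 3 and 4 with $A=H$. ∎

The next theorem gives no sharp constant. It allows larger $\epsilon$, however, and it covers the loss for estimating ordered binomial parameters.

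**Theorem 4.** *Let $W$ be uniform either on $(0,1)$ or on the set of doses. For every $\epsilon>0$,*

$$\log S(\epsilon)\ge d/8,\qquad d=\big\lfloor\min(k,N^{1/3},\epsilon^{-1/2})/20000\big\rfloor .$$

*In particular, by (1), $\log S(\epsilon)$ is of exact order $N^{1/3}$ as $N\to\infty$, uniformly for $k\ge N^{1/3}$ and $\exp(-N^{1/3})\le\epsilon\le N^{-2/3}$.*

The reason is that a Bayes' rule can be accurate at $p$ only if its prior has an atom near $p$ or has many atoms. Write $|x|^2=\sum_i n_ix_i^2$.

**Lemma 5.** *Let $\delta$ be the Bayes' rule of a regular prior whose atoms have the vectors $p^1,\dots,p^r$. If $\frac14\le p_i\le\frac34$ for all $i$, then*

$$\min_j|p^j-p|^2\le2\rho+15\log r,\qquad\text{where }\ \rho=E_p\sum_in_i(\delta_Y(t_i)-p_i)^2 .$$

**Proof.** Generate the data under $p$, and then draw an index $J$ from the posterior. Put $Z=E|p^J-p|^2$, so that $Z-\rho=E\sum_in_i\operatorname{Var}(p^J_i\mid Y)$.

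Consider one subject at dose $t_i$, with response $X$. Let $\mu$ and $v$ be the posterior mean and variance of $F(t_i)$ given the other responses. Regularity gives $0<\mu<1$. After $X$ is observed, the posterior mean is $\mu+v/\mu$ or $\mu-v/(1-\mu)$. These differ by $\Delta=v/(\mu(1-\mu))$.

The posterior variance is then at most $v/\mu$ or $v/(1-\mu)$ respectively, hence at most $\Delta$. Therefore

$$E(X-p_i)(p^J_i-p_i)=p_i(1-p_i)E\Delta\ge\tfrac3{16}E\operatorname{Var}(p^J_i\mid Y).$$

Put $\xi_j=\sum_i(Y_i-n_ip_i)(p^j_i-p_i)$. Summing over subjects gives $\frac3{16}(Z-\rho)\le E\xi_J$.

Hoeffding's lemma gives $E\exp(\lambda\xi_j-\lambda^2|p^j-p|^2/8)\le1$ for each $j$. By Jensen's inequality the expected maximum over $j$ of these exponents is at most $\log r$. Thus $\lambda E\xi_J\le\lambda^2Z/8+\log r$. With $\lambda=\frac34$ we obtain $Z\le2\rho+\frac{128}9\log r$. ∎

**Proof of Theorem 4.** Assume $d\ge1$. For $v\in\{0,1\}^d$ let $p$ take the value $\theta_b=\frac14+(2b-2+v_b)/(4d)$ on group $b$.

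By Hoeffding's inequality, a maximal set of vectors $v$ with mutual Hamming distances at least $d/4$ has at least $e^{d/8}$ members. The corresponding vectors $p$ satisfy

$$|p-p'|^2\ge N/(128d^2).\tag{8}$$

Extend each $p$ to a distribution function $F$ which equals $p_1$ on $[0,t_1)$ and increases only by jumps at $0$, at $1$ and at doses. Estimate $F$ by the step function of the same form obtained by truncating each $\hat\theta_b$ to the interval between the two possible values of $\theta_b$. By (6) this rule has risk at most $d/(2N)$ at each such $F$. Let $\delta\in\mathfrak B_r$ $\epsilon$-dominate it, and suppose that $\log r<d/8$.

If $W$ is uniform on the doses, then $\rho/N=R(F,\delta)$. Suppose $W$ is uniform on $(0,1)$. Let $I^-$ and $I^+$ be the open intervals of length $1/(k+1)$ on either side of $t_i$, and let $j_i$ be the jump of $F$ at $t_i$. Since $\delta_y$ is monotone and $F$ is constant on each interval,

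$$(\delta_y(t_i)-p_i)^2\le(k+1)\int_{I^+}(\delta_y-F)^2\,dx+2(k+1)\int_{I^-}(\delta_y-F)^2\,dx+2j_i^2 .$$

Fewer than $d$ of the $j_i$ are non-zero, and each is at most $1/d$. For either $W$ we thus have

$$\rho/N\le6\big(d/(2N)+\epsilon\big)+2/(dk).$$

By Lemma 5, every one of our vectors $p$ has an atom $p^j$ with

$$\frac{|p^j-p|^2}N\le\frac1{d^2}\Big(\frac{8d^3}N+12\epsilon d^2+\frac{4d}k\Big)\le\frac{24}{20000\,d^2}<\frac1{512\,d^2}.$$

The vectors in (8) require different atoms. So $r\ge e^{d/8}$, a contradiction. ∎

**7. Example.** Take one subject at each of $N$ equally spaced doses, with $W$ uniform on $(0,1)$. By Theorem 2, Lemma 1 and (7),

$$\log S(N^{-3})=K+O(N^{2/9}\log^{2/3}N),\qquad\tfrac14N^{1/3}-\tfrac32\le K\le4.4N^{1/3}.$$

The two usual ways of discretizing a prior do not reach this order. Matching the marginal law of $Y$ imposes $2^N$ linear conditions. Covering the laws $P_p$ to within $\frac14$ in total variation takes at least $\exp(\lfloor\sqrt N/16\rfloor/8)$ points. To see this, take $d=\lfloor\sqrt N/16\rfloor$ in (8). The Hellinger affinities are then at most $\exp(-|p-p'|^2/2)\le1/e$, so the total variation distances exceed $\frac12$.

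**8. Remarks.**

1. The proof of Theorem 1 is unchanged if $F$ is restricted to a subfamily, such as the continuous distribution functions or a shift family. The subfamily must contain an $F$ with all $F(t_i)\in(0,1)$. The atoms then lie in the subfamily, and the envelope need only cover it.

2. If a rule can be improved by at least $\epsilon$ at every $F$, Theorem 1 applied to the improvement gives a Bayes' rule, with the stated number of atoms, whose risk is nowhere greater. Applied to a minimax rule, it gives a single Bayes' rule which is $\epsilon$-minimax.

3. We do not determine the best dependence of $S(\epsilon)$ on $\epsilon$ for a fixed design, nor a limiting value of $K/N^{1/3}$. Theorem 1 bounds the number of steps in the construction, but not the work of finding each new atom.

**9. Some related results.** The closest earlier result is that of Brown [3]. For finite sample spaces and strictly convex loss he describes the minimal complete class by a stepwise Bayes algorithm. Duanmu, Roy and Schrittesser [5] characterize admissibility by priors with infinitesimal masses. Wolfowitz [22] obtained finite $\epsilon$-complete classes under compactness assumptions. These results do not give the size of the priors as a function of the design, which is what Theorems 1–4 add.

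The construction in Theorem 1 is a form of fictitious play [2]. Iterative constructions of least favorable priors go back to Nelson [16] and Kempthorne [11]. Gupta et al. [8] use online learning to obtain nearly minimax estimates which are ensembles of Bayes' rules. Theorem 1 produces one Bayes' rule and compares it with an arbitrary risk function. The telescoping of $V_j$ is adapted from the analysis of "follow the leader" for squared loss ([4], Chapter 3).

Han and Verdú [9] showed that capacity governs the number of inputs needed to approximate the output law of a channel. Their work suggested both the form of Theorem 2 and the use of counting in Lemma 4. Ma, Wu and Yang [15] study the number of atoms needed to approximate a Gaussian mixture. Those papers approximate one marginal law, whereas $\epsilon$-domination constrains a posterior mean under every $P_F$.

Lemma 1 is an application of Spitzer's cyclic shift method [19]. The order $N^{1/3}$ appears, up to logarithmic factors, in the regret bounds of Kotłowski, Koolen and Malek [12]. Lemma 5 is a Bernoulli counterpart of the use of Stein's identity for mixtures by Leung and Barron [14].
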